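\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Secret-Key Lower Bound with Noncausal Channel State Information at the Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit secret-key agreement, without public discussion, over a finite-alphabet memoryless wiretap channel whose i.i.d.\ state is known noncausally to the sender. We give a short, self-contained proof of the lower bound of Khisti, Diggavi and Wornell on the secret-key capacity. One random labelling serves as both the codebook and the key. One inequality, obtained from three first moments by the fidelity method of Yassaee, establishes agreement, uniformity and secrecy together. No covering, packing, soft-covering or hashing lemma is needed. The proof includes the case where the constraint in the bound holds with equality, and gives exponentially small error and leakage at every positive rate below the bound. For a state that is also known to the receiver, we recover the achievability of the capacity formula proposed by the same authors. We then show by an example that this formula can be strictly below the noncausal capacity, as Han and Sasaki conjectured.
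\end{abstract}

\section{Introduction}

Two terminals can turn noisy observations into a key about which an eavesdropper knows almost nothing~\cite{maurer,ac}. Khisti, Diggavi and Wornell~\cite{kdw} studied this task on a wiretap channel with a random state $S$, which the sender knows in advance as in~\cite{gp}. Write $Y$ and $Z$ for the outputs of the receiver and the eavesdropper. Their main coding theorem~\cite[Theorem~1]{kdw} states that the key rate $I(U;Y)-I(U;Z)$ is achievable for every auxiliary variable $U$ with $I(U;Y)\ge I(U;S)$. A related scheme was found independently in~\cite{per}. The purpose of this paper is to give a simpler proof of that theorem.

The routes to the theorem that we know of treat the sender, the receiver and the eavesdropper by separate arguments. The proof in~\cite{kdw} uses the covering lemma, the conditional typicality lemma, the packing lemma twice, and a four-term estimate of the equivocation. Bunin et al.~\cite{bunin} obtain a larger rate region with a superposition code. Even with its inner layer removed, their argument needs soft covering for the state, soft covering for the eavesdropper, a decoding analysis, and a transfer from an idealized distribution to the true one. The random binning method~\cite{rr,osrb} would use a Slepian--Wolf bound and two applications of a hashing lemma, and would then remove a shared random index.

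Here these separate arguments are replaced by one computation on the actual protocol. Each auxiliary sequence gets one random label. The codebook consists of the sequences with a small label, and the key is the label itself. We apply the Cauchy--Schwarz inequality once and Jensen's inequality once. The only quantities to be evaluated are three means of linear functions. We also treat the case $I(U;Y)=I(U;S)$, which the statement in~\cite{kdw} allows but its proof excludes.

The tools come from earlier work. Yassaee, Aref and Gohari~\cite{yag} analyzed stochastic encoders and decoders by a single Jensen step, which merges covering and packing for the Gelfand--Pinsker channel. Yassaee~\cite{fid} extended this method to channel synthesis and the wiretap channel, using fidelity and the Cauchy--Schwarz inequality. These two papers are the closest to ours. Sampling from a posterior restricted to a bin appears in~\cite{osrb,mur,mm}. Our contribution is to arrange key agreement so that these tools prove the theorem in one step, and to carry that step through the case of equality.

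A secondary result concerns a state that is also known to the receiver. The capacity formula given for this case in~\cite[Theorem~3]{kdw} is achievable as a corollary of the main theorem. Han and Sasaki~\cite[Remark~4]{hs} pointed out a gap in its converse and conjectured that the formula is not tight in general. We prove their conjecture. We do not revisit the upper bound or the Gaussian results of~\cite{kdw}.

\section{Problem Statement}

\subsection{Channel Model}
\label{subsec:model}
The channel is memoryless with law $p(y,z|x,s)$, where $X$ is the input and $S$ is the state. The outputs $Y$ and $Z$ are denoted $\mathsf{y}_{\mathrm r}$ and $\mathsf{y}_{\mathrm e}$ in~\cite{kdw}. All alphabets are finite. The states are i.i.d.\ with law $p(s)$, and we discard states of probability zero. The sender has noncausal channel state information (CSI): it sees all of $S^n$ before transmitting. There is no public channel. Logarithms are to base two, and $h$ is the binary entropy function.

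\subsection{Secret-Key Capacity}
In a code of length $n$, the sender draws a key $\kappa$ and an input $X^n$ from a conditional distribution given $S^n$. The receiver computes an estimate $\hat\kappa$ as a function of $Y^n$. As in~\cite{kdw}, a rate $R$ is achievable if some sequence of codes satisfies
\begin{equation}
\begin{gathered}
\Pr(\kappa\ne\hat\kappa)\to0,\qquad H(\kappa)\ge nR-o(n),\\
I(\kappa;Z^n)=o(n).
\end{gathered}
\label{eq:def}
\end{equation}
By a diagonal argument, a limit of achievable rates is achievable. The secret-key capacity is the maximum of these rates.

An \emph{auxiliary variable} $U$ is specified by a conditional law $p(u,x|s)$, which induces
\begin{equation}
p(u,s,x,y,z)=p(s)\,p(u,x|s)\,p(y,z|x,s).
\label{eq:joint}
\end{equation}
We may take its alphabet $\cU$ to be finite.\footnote{The law of $(X,S)$ and the entropies $H(S|U)$, $H(Y|U)$, $H(Z|U)$ are means of continuous functions of $p(x,s|U)$. By Carath\'eodory's theorem, a variable with boundedly many values reproduces them all.} The letter $p$ always refers to~\eqref{eq:joint} and its marginals and conditionals. For $\cC\subseteq\cU$ we write $p(\cC|s)=\sum_{u\in\cC}p(u|s)$, and likewise for $y$ and $z$.

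\section{Main Results}

\subsection{Capacity Lower Bound}
The first assertion below is~\cite[Theorem~1]{kdw}.

\begin{thm}
\label{thm:main}
For the channel of Section~\ref{subsec:model}, the rate
\begin{equation}
R^-=\max_{U:\ I(U;Y)\ge I(U;S)}\ I(U;Y)-I(U;Z)
\label{eq:rate}
\end{equation}
is achievable. Moreover, if $0<R<R^-$, there are codes with $K=\lceil2^{nR}\rceil$ key values for which $\Pr(\kappa\ne\hat\kappa)$ and $\log K-H(\kappa|Z^n)$ vanish exponentially in $n$.
\end{thm}

We deduce the theorem from a bound for one use of the channel. Let $P$ be the law of the two keys and the eavesdropper's output under a given scheme. A perfect key with values in $\{1,\dots,K\}$ is described by
\[
Q(k,\hat k,z)=\mathbf 1\{k=\hat k\}\,p(z)/K .
\]
Under $Q$ the keys agree, are uniform, and are independent of $Z$. All three requirements are therefore measured by one number, the \emph{fidelity}
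\[
F=\sum_{k,z}\sqrt{P(k,k,z)\,Q(k,k,z)} .
\]

\begin{prop}
\label{prop:one}
Fix an auxiliary variable $U$ and positive integers $J$ and $K$. There is a scheme for one channel use, with $K$ key values and a randomized receiver, such that
\begin{equation}
F\ge\E_p\!\left[\frac1{\sqrt{(1+\alpha)(1+\beta)(1+\gamma)}}\right],
\label{eq:one}
\end{equation}
where $\alpha,\beta,\gamma$ are the following functions of $(u,s,y,z)$:
\begin{gather*}
\alpha=(J-1)\,p(u|s),\qquad
\beta=\frac{1-p(u|y)}{J\,p(u|y)},\\
\gamma=(JK-1)\,p(u|z).
\end{gather*}
\end{prop}

To interpret~\eqref{eq:one}, think of a block of length $n$. The codebook keeps a fraction $1/J$ of all auxiliary sequences, and each key value keeps a fraction $1/(JK)$. The sender has about $2^{nH(U|S)}$ candidates, and $\alpha$ is small when many of them survive. The receiver has about $2^{nH(U|Y)}$ candidates, and $\beta$ is small when no false one survives. The eavesdropper has about $2^{nH(U|Z)}$ candidates, and $\gamma$ is small when many survive for each key value.

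\subsection{Symmetric CSI}
Suppose now that the receiver also observes $S^n$.

\begin{corol}
\label{cor:sym}
If $S^n$ is known noncausally to the sender and is also known to the receiver, the following rate is achievable:
\begin{equation}
R_{\rm sym}=\max_U\ I(U;Y|S)-I(U;Z|S)+H(S|Z).
\label{eq:sym}
\end{equation}
\end{corol}

In~\cite[Theorem~3]{kdw}, $R_{\rm sym}$ is asserted to be the capacity. The converse given there fixes the value of a second auxiliary variable $V$, which can change the distribution of the state. Han and Sasaki~\cite[Corollary~2]{hs} showed that the capacity is
\begin{equation}
\max_{U,V}\ I(U;Y|S,V)-I(U;Z|S,V)+H(S|Z,V),
\label{eq:hs}
\end{equation}
with the maximum taken over $p(u,v,x|s)$. They conjectured that $V$ cannot be dropped.

\begin{prop}
\label{prop:ex}
There is a finite-alphabet channel with three states for which $R_{\rm sym}<2.74$, while~\eqref{eq:hs} is at least $3$. In particular, $R_{\rm sym}$ is not in general the secret-key capacity with noncausal symmetric CSI.
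\end{prop}

\section{Secret-Key Generation with Noncausal Transmitter CSI}

This section contains the whole proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:one}}

\subsubsection{Codebook Generation}
Give each $u\in\cU$ an independent label $f(u)$, uniform on $\{1,\dots,JK\}$. Put
\[
\cC=\{u:f(u)\le K\},\qquad \cC_k=\{u:f(u)=k\}.
\]
The labelling is known to all three terminals.

\subsubsection{Encoding}
Given $s$, the sender picks $u\in\cC$ with probability $p(u|s)/p(\cC|s)$. It transmits an input drawn from $p(x|u,s)$.

\subsubsection{Secret-Key Generation}
Given $y$, the receiver picks $\hat u\in\cC$ with probability $p(\hat u|y)/p(\cC|y)$. The keys are $\kappa=f(u)$ and $\hat\kappa=f(\hat u)$. A terminal whose rule is undefined uses the key $1$, and the sender then transmits a fixed input.

\subsubsection{Error Probability and Secrecy Analysis}
Fix $f$, a key value $k\le K$ and an output $z$. Let $\sum'$ run over the triples $(u,s,y)$ with $u\in\cC_k$ and $p(u,s,y,z)>0$. For such a triple, define the positive numbers
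\[
A=J\,p(\cC|s),\quad B=\frac{p(\cC|y)}{p(u|y)},\quad D=JK\,p(\cC_k|z).
\]
Then
\begin{align}
P(k,k,z)&\ge{\sum}'\,p(u,s,y,z)\,\frac{J}{AB},\label{eq:P}\\
Q(k,k,z)&\ge{\sum}'\,p(u,s,y,z)\,\frac{J}{D}.\label{eq:Q}
\end{align}
Indeed, the summand in~\eqref{eq:P} equals
\[
p(s)\cdot\frac{p(u|s)}{p(\cC|s)}\cdot p(y,z|u,s)\cdot\frac{p(u|y)}{p(\cC|y)},
\]
which is the probability that the state is $s$, the outputs are $(y,z)$, and both terminals pick $u$. Relation~\eqref{eq:Q} is an equality unless the sum is empty, because $\sum'p(u,s,y,z)=p(z)\,p(\cC_k|z)$.

Apply the Cauchy--Schwarz inequality to~\eqref{eq:P} and~\eqref{eq:Q}, and sum over $k$ and $z$. This gives
\begin{equation}
F\ge\sum_{u,s,y,z}p(u,s,y,z)\sum_{k=1}^K\frac{J\,\mathbf 1\{f(u)=k\}}{\sqrt{ABD}},
\label{eq:CS}
\end{equation}
where terms with $p(u,s,y,z)=0$ or $f(u)\ne k$ are omitted.

Now fix $(u,s,y,z)$ and $k$, and average over $f$. The event $f(u)=k$ has probability $1/(JK)$. Given this event, each $u'\ne u$ lies in $\cC$ with probability $1/J$ and in $\cC_k$ with probability $1/(JK)$. The conditional means of $A$, $B$ and $D$ are therefore
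\begin{align*}
J\,p(u|s)+1-p(u|s)&=1+\alpha,\\
1+\frac{1-p(u|y)}{J\,p(u|y)}&=1+\beta,\\
JK\,p(u|z)+1-p(u|z)&=1+\gamma.
\end{align*}
The function $(abd)^{-1/2}$ is jointly convex for $a,b,d>0$, being the exponential of the convex function $-\frac12(\ln a+\ln b+\ln d)$. By Jensen's inequality, each of the $K$ terms of the inner sum in~\eqref{eq:CS} has mean at least
\[
\frac{1}{K\sqrt{(1+\alpha)(1+\beta)(1+\gamma)}} .
\]
So~\eqref{eq:one} holds on average over $f$, and hence for some $f$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
Rate zero is trivially achievable, so fix $0<R<R^-$. By~\eqref{eq:rate}, there is an auxiliary variable with $H(U|Y)\le H(U|S)$ and
\begin{equation}
R<H(U|Z)-H(U|Y).
\label{eq:R}
\end{equation}
Assume for now that
\begin{equation}
H(U|Y)<H(U|S)\quad\text{or}\quad H(U|Y)=0.
\label{eq:alt}
\end{equation}
The last step shows that this can always be arranged.

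\subsubsection{Choice of Rates}
In the first case of~\eqref{eq:alt}, choose $r$ with
\[
H(U|Y)<r<\min\{H(U|S),\,H(U|Z)-R\}.
\]
In the second case, take $r=0$. Apply Proposition~\ref{prop:one} to the $n$-fold product of~\eqref{eq:joint}, with $J=\lceil2^{nr}\rceil$ and $K=\lceil2^{nR}\rceil$.

For each $W\in\{S,Y,Z\}$, under this product law $-\log p(U^n|W^n)$ is a sum of $n$ bounded i.i.d.\ terms of mean $H(U|W)$. By Hoeffding's inequality, $\alpha$, $\beta$ and $\gamma$ are exponentially small outside an event of exponentially small probability. (In the second case $J=1$ and $p(U^n|Y^n)=1$, so $\alpha=\beta=0$.) Hence $F\to1$ exponentially.

\subsubsection{From Fidelity to Equivocation}
By the Cauchy--Schwarz inequality, the total variation distance between $P$ and $Q$ satisfies
\[
\delta=\tfrac12\sum\bigl|\sqrt P-\sqrt Q\bigr|\bigl(\sqrt P+\sqrt Q\bigr)\le\sqrt{1-F^2}.
\]
So $\delta$ is exponentially small, and $\Pr(\kappa\ne\hat\kappa)\le\delta$. Replacing $\hat\kappa$ by the most likely value of $\kappa$ given $Y^n$ makes the receiver deterministic. This does not increase the error or change the law of $(\kappa,Z^n)$.

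Two laws on $N$ points within distance $\delta\le\frac12$ can be coupled to differ with probability at most $\delta$. By Fano's inequality, their entropies differ by at most $\delta\log N+h(\delta)$. Applying this to $(\kappa,Z^n)$ and to $Z^n$ gives, for large $n$,
\[
\log K-H(\kappa|Z^n)\le2\delta\log\bigl(K|\cZ|^n\bigr)+2h(\delta).
\]
The right side vanishes exponentially. The left side is the sum of the nonnegative terms $\log K-H(\kappa)$ and $I(\kappa;Z^n)$. Thus~\eqref{eq:def} holds for $R$, and letting $R\uparrow R^-$ gives the theorem.

\subsubsection{Equality in the Constraint}
Suppose that $I(U;Y)=I(U;S)$. This case cannot be ignored: when $Y=S$, for example, it is the only one. We replace $U$ by a variable that satisfies both~\eqref{eq:R} and~\eqref{eq:alt}.

\emph{Suppose that $p(y|x,s)$ depends on $x$ for some $s$.} Let $V$ be a uniformly random map $\cS\to\cX$, independent of $S$, and use the input $X=V(S)$, as in~\cite{shannon}. Two suitable maps that differ only at that $s$ give different laws of $Y$, so $I(V;Y)>0=I(V;S)$. Toss an independent coin $T$ with $\Pr(T=1)=\lambda>0$. Put $U'=(0,U)$ if $T=0$ and $U'=(1,V)$ if $T=1$, each with its own input. Since $T$ is a function of $U'$ and is independent of $S$,
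\begin{align*}
I(U';Y)-I(U';S)&\ge I(U';Y|T)-I(U';S|T)\\
&=\lambda\,I(V;Y|T=1)>0 .
\end{align*}
By continuity, $U'$ satisfies~\eqref{eq:R} for small $\lambda$.

\emph{Suppose that $p(y|x,s)$ does not depend on $x$.} We use the standard double Markov argument~\cite{ck}. Here $U\to S\to Y$ is a Markov chain, so $I(U;S|Y)=I(U;S)-I(U;Y)=0$. Hence, almost surely,
\[
p_{U|S}(\cdot|S)=p_{U|S,Y}(\cdot|S,Y)=p_{U|Y}(\cdot|Y).
\]
Call this random vector $G$, and keep the law of $(S,X)$ unchanged. As a function of $S$, it is an auxiliary variable. As the posterior of $U$ given $Y$, it satisfies $H(G|Y)=0$ and $H(U|G)=H(U|Y)$. Finally,
\[
R<H(U|Z)-H(U|G)\le H(G|Z),
\]
so $G$ satisfies~\eqref{eq:R} and~\eqref{eq:alt}.\hfill$\blacksquare$

\section{Symmetric CSI}

\subsection{Proof of Corollary~\ref{cor:sym}}
Apply Theorem~\ref{thm:main} with the output $(Y,S)$ and the auxiliary variable $(U,S)$. The constraint holds because the output includes $S$. The resulting rate is
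\begin{multline*}
H(U,S|Z)-H(U,S|Y,S)\\
=H(S|Z)+H(U|Z,S)-H(U|Y,S),
\end{multline*}
which is the expression in~\eqref{eq:sym}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:ex}}

\subsubsection{The Channel}
The state takes the values $0,1,2$ with probabilities $\frac12,\frac14,\frac14$. The input is $X=(M,L)$, with a mode $M\in\{1,2\}$ and a letter $L\in\{1,\dots,16\}$. In states $1$ and $2$, the output $Y$ is constant and $Z=S$. In state $0$,
\[
Z=M,\qquad
Y=\begin{cases}(L,N),&M=1,\\ (N,L),&M=2,\end{cases}
\]
where $N$ is independent noise, uniform on $\{1,\dots,16\}$. Varying the mode masks the state from the eavesdropper, but it is costly unless the receiver knows the mode.

\subsubsection{Upper Bound on $R_{\rm sym}$}
Consider state $0$ with any input law $\pi(m,\ell)$, and let $\pi_m$ be the probability of mode $m$. The output law is
\[
\mu(y_1,y_2)=\bigl(\pi(1,y_1)+\pi(2,y_2)\bigr)/16 .
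\]
Given the input $(m,\ell)$, the mean of $16\mu(Y)$ is at most $\pi_m+\pi_{3-m}/16$. Jensen's inequality and $\log(1+t)\le t\log e$ give
\begin{align}
H(Y)&\ge4-\sum_{m:\,\pi_m>0}\pi_m\log\Bigl(\pi_m+\frac{\pi_{3-m}}{16}\Bigr)\notag\\
&\ge4+H(Z)-\frac{\log e}{16}.\label{eq:state0}
\end{align}
The expression in~\eqref{eq:sym} can be written as
\[
H(S)-H(Z)+H(Y|S)-\bigl[H(Y|U,S)-H(Z|U,S)\bigr].
\]
Here $H(S)=\frac32$ and $H(Y|S)\le4$. Each value of $Z$ has probability at least $\frac14$, so $H(Z)\ge h(\frac14)$. States $1$ and $2$ contribute nothing to the bracket. Applying~\eqref{eq:state0} given $S=0$ and each value of $U$ shows that the bracket is at least $2-(\log e)/32$. Therefore
\[
R_{\rm sym}\le\frac72-h\Bigl(\frac14\Bigr)+\frac{\log e}{32}<2.74 .
\]

\subsubsection{Larger Rates}
Let $M$ be uniform in state $0$ and equal to $S$ otherwise. Let $L$ be uniform and independent of $(M,S)$. With $U=X$ and $V=M$, the three terms of~\eqref{eq:hs} are $2$, $0$ and $1$. So~\eqref{eq:hs} is at least $3$.

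One can also see that the capacity exceeds $R_{\rm sym}$ without appealing to~\cite{hs}. Apply Corollary~\ref{cor:sym} to pairs of channel uses, with $U=X^2$ and independent uniform letters. A position with nonzero state uses that state as its mode. A position with state $0$ copies the mode of the other position, and both use mode $1$ if both states are $0$. Then $Z^2$ is a function of $S^2$ with probabilities $\frac9{16},\frac5{16},\frac1{16},\frac1{16}$, so $H(Z^2)<\frac32$. The three terms of~\eqref{eq:sym} are $4$, $0$ and $3-H(Z^2)$. The rate per channel use thus exceeds $2.75$.\hfill$\blacksquare$

\section{Conclusions}

For finite alphabets and a state known noncausally to the sender, the lower bound of~\cite{kdw} follows from the single inequality~\eqref{eq:one}. Its three factors take the place of the covering, packing and secrecy arguments. The same inequality gives exponential decay of the error and the leakage below the bound. After a change of auxiliary variable, it also covers equality in the constraint. When the receiver knows the state as well, the resulting rate $R_{\rm sym}$ is achievable but not always optimal, so the second auxiliary variable in the formula of~\cite{hs} is needed in general.

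\end{document}
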